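# Sharp Fluctuation Bounds for a General Iterative Method with Nonexpansive or Meir–Keeler Viscosity Terms in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

We determine how often the general viscosity iteration can jump by a given amount when its viscosity term $f$ is not a contraction. We assume a constant averaging parameter in $(0,1)$, control parameters $\alpha_n=cn^{-a}$ with $0<a<1/2$, and bounded iterates, with the data normalized to a ball of radius one. For nonexpansive $f$, the sequence $\{x_n-f(x_n)\}$ converges strongly, and its worst-case number of $\varepsilon$-fluctuations is $\exp((2\pi+o(1))/\varepsilon)$. For Meir–Keeler contractions with a given convex gauge, we bound the logarithm of the worst-case number of fluctuations of $\{x_n\}$ above and below by an explicit integral. For doubling gauges with zero slope at the origin, we obtain its exact asymptotics. The lower bounds apply to every convergent method that depends continuously on the constraint mapping. Applications are given to mixed equilibrium problems, optimization problems, and rates of metastability.

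## 1. Introduction

In what follows, $H$ is a real Hilbert space, $W:H\to H$ is a nonexpansive mapping with nonempty fixed point set $F(W)$, and $A$ is a bounded self-adjoint operator with $A\ge\overline\gamma I$, where $\overline\gamma>0$. Given $f:H\to H$ and $\gamma>0$, we consider the following variational inequality:
$$\text{Find } z\in F(W)\text{ such that }\langle (A-\gamma f)z,x-z\rangle\ge0,\quad\forall x\in F(W).\tag{1.1}$$

We begin with the earlier methods for this problem. Extending the viscosity method of Moudafi [1], Marino and Xu [2] proved strong convergence of
$$x_{n+1}=\alpha_n\gamma f(x_n)+(I-\alpha_nA)Wx_n\tag{1.2}$$
for suitable $\{\alpha_n\}$, when $f$ is a $\beta$-contraction and $\gamma\beta<\overline\gamma$. Under the same restriction, R. Wangkeeree and R. Wangkeeree [3] studied
$$x_{n+1}=\alpha_n\gamma f(x_n)+\delta_nx_n+((1-\delta_n)I-\alpha_nA)W_nx_n.\tag{1.3}$$
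Their mappings $W_n$ combine a mixed equilibrium problem, a strict pseudocontraction, and a variational inequality. The term $\delta_nx_n$ allowed them to remove several summability conditions.

By absorbing constants into $A$, $f$, and $\alpha_n$, we normalize $\gamma=\overline\gamma=1$. The restriction $\gamma\beta<\overline\gamma$ then says that $f$ is a contraction. In the critical case $\gamma\beta=\overline\gamma$, the mapping $f$ is only nonexpansive; for $A=I$, this is the hierarchical problem of Moudafi and Maingé [4, 5]. Between these cases lie the Meir–Keeler contractions, for which Suzuki [6] proved convergence of the viscosity method.

Such methods have no uniform rate of convergence, and their limits need not be computable [7]. Two other measures of convergence are used instead. One is the rate of metastability, recalled in Section 4. The other is the *number of $\varepsilon$-fluctuations* of $\{x_n\}$ (see [8]), which is the supremum of all $M$ for which there are indices
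$$m_1<n_1\le m_2<n_2\le\cdots\le m_M<n_M,\qquad\|x_{n_i}-x_{m_i}\|\ge\varepsilon .\tag{1.4}$$

Rates of metastability for viscosity methods were obtained by Körnlein [9] for contractions and by Kohlenbach and Pinto [10] for Meir–Keeler contractions. They are upper bounds defined by nested recursions, and they do not identify the true order of growth. This leads to the following questions.

**Question 1.** (i) Does a uniform bound on fluctuations survive in the critical case, and how large must it be?

(ii) How does the number of fluctuations depend on the modulus of a Meir–Keeler contraction?

(iii) Can another choice of parameters, or another method, do better?

To treat all cases together, we call a convex function $q:[0,\infty)\to[0,\infty)$ a *gauge* if $q(0)=0$ and $0\le q'\le1$, where $q'$ is the right derivative. We say that $f$ *has gauge $q$* if
$$\|f(x)-f(y)\|^2\le\|x-y\|^2-q(\|x-y\|^2),\quad\forall x,y.\tag{1.5}$$
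The gauge $q=0$ gives the nonexpansive mappings. A gauge is *positive* if $q(v)>0$ for all $v>0$. Every Meir–Keeler contraction on a convex set has a positive gauge.

We answer Question 1 for bounded runs of (1.3) with $W_n=W$, $\delta_n=\delta\in(0,1)$, and $\alpha_n=cn^{-a}$, $0<a<1/2$. With the normalization of Section 3, the critical case has $\exp((2\pi+o(1))/\varepsilon)$ fluctuations of $\{x_n-f(x_n)\}$ in the worst case. For a positive gauge, the logarithm of the worst-case number of fluctuations of $\{x_n\}$ lies between constant multiples of $J(4\varepsilon)$ and $J(\varepsilon/4)$, where
$$J(\varepsilon)=\int_\varepsilon^2\frac{dr}{\sqrt{q(r^2)}}.\tag{1.6}$$
Consequently, a polynomial bound holds for the class (1.5) exactly when the gauge forces $f$ to be a contraction.

The mechanism is related to the logarithmic growth of triangular truncation, due to Kwapień and Pełczyński [11]. Feischl [12] used triangular truncation to control the increments of nested Galerkin approximations of stable linear problems, and a version for strongly monotone Lipschitz operators is quoted in [13]. Here $A-f$ need not be strongly monotone. Our proof rests on a differential inequality between two mean-square increments, together with a construction that nearly attains it.

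## 2. Preliminaries

For a gauge $q$, put $\omega(v)=v-q(v)$. This function is concave and nondecreasing. Write $D=I-f$ and $\Gamma=A-f$. If $f$ has gauge $q$ and $A\ge I$, then expanding (1.5) gives
$$2\langle\Gamma x-\Gamma y,x-y\rangle\ge2\langle Dx-Dy,x-y\rangle\ge\|Dx-Dy\|^2+q(\|x-y\|^2).\tag{2.1}$$

For a Meir–Keeler contraction on a convex set, there is a nonincreasing $\beta:(0,\infty)\to[0,1)$ such that $\|f(x)-f(y)\|\le\beta(r)\|x-y\|$ whenever $\|x-y\|\ge r$; see [6, Proposition 2] and [10, Section 2.1]. Hence $q(v)=\int_0^v(1-\beta(\sqrt s)^2)\,ds$ is a positive gauge for it.

The first lemma is an extension theorem of the type proved by Grünbaum and Zarantonello [14].

**Lemma 2.1.** *A mapping with gauge $q$ from a subset of $H$ into $H$ extends to $H$ with the same gauge.*

*Proof.* Let $X,X'$ be independent copies of a finitely valued random vector. We claim that
$$\mathbb E\,\omega(\|X-X'\|^2)\le2\,\mathbb E\,\omega(\|X\|^2).\tag{2.2}$$
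On a bounded interval, $\omega$ is a positive mixture of the functions $\min\{v,t\}$. For such a function, separate the event that both $\|X\|^2$ and $\|X'\|^2$ are at most $t$. The left side is then at most $2\mathbb E[\|X\|^2;\|X\|^2\le t]+2t\,\mathbb P(\|X\|^2>t)$, which proves (2.2).

Suppose that finitely many points $y_i$ are mapped to $u_i$, and let $y\in H$. By the minimax theorem over probability vectors $(\lambda_i)$ and by (2.2),
$$\min_{u\in\operatorname{conv}\{u_i\}}\max_i\big[\|u-u_i\|^2-\omega(\|y-y_i\|^2)\big]
=\max_\lambda\Big[\tfrac12\sum_{i,j}\lambda_i\lambda_j\|u_i-u_j\|^2-\sum_i\lambda_i\omega(\|y-y_i\|^2)\Big]\le0.$$
Weak compactness of balls gives a one-point extension from any subset, and Zorn's lemma finishes the proof. □

**Lemma 2.2.** *Let $\theta>0$ and $|\psi|<\pi/2$. Define real functions $\rho,\sigma$ by $\rho(x)+i\sigma(x)=z/(1+z)$, where $z=e^{\theta x+i\psi}$. Then $0<\rho<1$, $\rho'>0$, $\rho^2+\sigma^2\le\rho$, and*
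$$\frac{|\sin\psi|}{\theta}\rho'\le|\sigma|\le\frac{|\tan\psi|}{\theta}\rho',\qquad\rho(-x)=1-\rho(x)\le e^{-\theta x}.\tag{2.3}$$

*Proof.* With $y=\theta x$, direct calculation gives
$$\rho+i\sigma=\frac12+\frac{\sinh y+i\sin\psi}{2(\cosh y+\cos\psi)},\qquad\rho'=\frac{\theta(1+\cosh y\cos\psi)}{2(\cosh y+\cos\psi)^2}.$$
The ratio $(\cosh y+\cos\psi)/(1+\cosh y\cos\psi)$ lies in $[1,1/\cos\psi]$. The remaining inequalities follow from $\operatorname{Re}z>0$. □

We use the discrete and continuous Mittag-Leffler distributions [15, 16] in the following form.

**Lemma 2.3.** *Let $0<\theta<1$.*

(i) *For each $\ell\in\mathbb R$, there is a probability sequence $\{w_k\}_{k\ge0}$ with*
$$\sum_kw_k\zeta^k=\frac1{1+e^{\theta\ell}(1-\zeta)^\theta},\quad|\zeta|\le1.$$
*For integers $Q,N\ge2$, it satisfies*
$$\sum_{k<Q}w_k\le3(Qe^{-\ell})^\theta,\qquad\sum_kw_k\min\{k/N,1\}\le2(e^\ell/N)^\theta.\tag{2.4}$$

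(ii) *There is a real random variable $Z$ with $\mathbb E\exp(ie^xZ)=1-\rho(x)+i\sigma(x)$ for all real $x$, where $\psi=\theta\pi/2$ in Lemma 2.2.*

*Proof.* The function $1-(1-\zeta)^\theta$ is a probability generating function. Expanding in its powers gives $\{w_k\}$. Evaluation at $\zeta=1-1/Q$ and $\zeta=1-1/N$ gives (2.4).

For (ii), take $Z=X^{1/\theta}S$, where $X$ is a standard exponential variable and $S$ is an independent positive stable variable with $\mathbb Ee^{itS}=e^{-(-it)^\theta}$. Then $\mathbb Ee^{itZ}=1/(1+(-it)^\theta)$. □

A *profile* is a nonnegative, nondecreasing, absolutely continuous function $g$ on an interval. We set
$$\mathcal L(g;v_0,v_1)=\int_{v_0}^{v_1}\frac{\sqrt{g'(v)}}{g(v)+q(v)}\,dv,\qquad\Lambda(\varepsilon)=\pi\sup_g\mathcal L(g;\varepsilon^2/2,2),\tag{2.5}$$
where $\Lambda$ is defined for positive gauges. A positive gauge is *regular* if $q'(0)=0$ and $q(2v)/q(v)$ is bounded.

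**Lemma 2.4.** (i) *If $g(v_0)+q(v_0)>0$, then*
$$\mathcal L(g;v_0,v_1)\le\Big(\frac{v_1-v_0}{g(v_0)+q(v_0)}\Big)^{1/2}.$$

(ii) *If $q$ is positive and $0<\varepsilon\le1/8$, then*
$$\tfrac\pi2J(\varepsilon)\le\Lambda(\varepsilon)\le4\pi J(\varepsilon/2),\qquad\log\frac1{q(\varepsilon^2/4)}\le6J(\varepsilon/4).$$

(iii) *If $q$ is regular, then, as $\varepsilon\to0$,*
$$\log\frac1{q(\varepsilon^2/4)}=O\Big(\log\frac1\varepsilon\Big),\qquad\log\frac1\varepsilon=o(\Lambda(\varepsilon)),\qquad\frac{\varepsilon}{\sqrt{q(\varepsilon^2/2)}}=O(\Lambda(\varepsilon)).$$

*Proof.* For (i), replace $q(v)$ by $q(v_0)$ and apply the Cauchy–Schwarz inequality.

For (ii), convexity gives $q'(v)\ge q(v)/v$, so
$$\mathcal L(q;v_0,v_1)\ge\int_{\sqrt{v_0}}^{\sqrt{v_1}}\frac{dr}{\sqrt{q(r^2)}}.\tag{2.6}$$
The integrand decreases, and the lower bound on $\Lambda$ follows. For the upper bound, put $r_j=2^{(j-1)/2}\varepsilon$. By (i), the interval $[r_j^2,2r_j^2]$ contributes at most $r_j/\sqrt{q(r_j^2)}\le4\int_{r_{j-1}}^{r_j}q(r^2)^{-1/2}dr$ to $\mathcal L$. Sum over $j\ge0$ with $r_j^2<2$. Finally, with $\mu=q(\varepsilon^2/4)$,
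$$\log(1/\mu)\le2\log(2/\varepsilon)+\varepsilon/\sqrt\mu\le2J(\varepsilon)+4J(\varepsilon/4).$$

For (iii), the doubling condition bounds $q$ from below by a power near zero. The condition $q'(0)=0$ gives $J(\varepsilon)/\log(1/\varepsilon)\to\infty$. The last assertion follows from $J(\varepsilon)\ge\varepsilon/\sqrt{q(4\varepsilon^2)}$ and doubling. □

## 3. Main Results

Fix $\delta\in(0,1)$, $a\in(0,1/2)$, and $c\in(0,1-\delta]$, and put $\alpha_n=cn^{-a}$. We study
$$x_{n+1}=\alpha_nf(x_n)+\delta x_n+((1-\delta)I-\alpha_nA)Wx_n,\quad n\ge1.\tag{3.1}$$
We call $(H,W,A,f,x_1)$ *$q$-admissible* if the following conditions hold:

(D1) $W$ is nonexpansive and $f$ has gauge $q$;

(D2) $A$ is self-adjoint, $A\ge I$, and $c\|A\|\le1-\delta$;

(D3) some closed ball of radius one contains $\{x_n\}$ and a point $p\in F(W)$ with $\|\Gamma p\|\le2$.

Condition (D3) holds if $A=I$ and both $W$ and $f$ preserve a closed ball of radius one containing $x_1$. Any bounded run with $F(W)\ne\emptyset$ satisfies it after rescaling the space and the gauge.

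For positive $q$, let $N_q(\varepsilon)$ be the supremum of the number of $\varepsilon$-fluctuations of $\{x_n\}$ over all $q$-admissible data. For $q=0$, define $N_0(\varepsilon)$ in the same way, with $\{Dx_n\}$ in place of $\{x_n\}$.

**Theorem 3.1.** *Let $q$ be a gauge.*

(i) *For $q$-admissible data, the variational inequality*
$$z\in F(W),\qquad\langle\Gamma z,x-z\rangle\ge0,\quad\forall x\in F(W),\tag{3.2}$$
*has a solution, and $Dx_n\to Dz$ strongly for every solution $z$. If $q$ is positive, then $x_n\to z$ strongly.*

(ii) *In the critical case $q=0$,*
$$\lim_{\varepsilon\to0}\varepsilon\log N_0(\varepsilon)=2\pi.$$

(iii) *For every positive gauge and $0<\varepsilon\le1/8$,*
$$c_0J(4\varepsilon)\le\log N_q(\varepsilon)\le KJ(\varepsilon/4),$$
*where $c_0>0$ is absolute and $K$ depends only on $a,c,\delta$.*

(iv) *For every regular gauge,*
$$\lim_{\varepsilon\to0}\frac{\log N_q(\varepsilon)}{\Lambda(\varepsilon)}=1.$$

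*Proof.* The letter $K$ denotes constants depending only on $a,c,\delta$, and $K_\eta$ may also depend on $\eta$. On the ball in (D3), both $\Gamma$ and $AW-f$ are bounded by $K$. The proof has six steps.

*Step 1.* We show that
$$\|x_{n+1}-x_n\|\le Kn^{-(1+a)/3}.\tag{3.3}$$

Write (3.1) as $x_{n+1}=S_nx_n$. Since $\|(1-\delta)I-\alpha_nA\|\le1-\delta-\alpha_n$, we have $S_n=\delta I+(1-\delta)U_n$ with $U_n$ nonexpansive. Put
$$d_n=x_{n+1}-x_n,\quad r_n=\|d_n\|,\quad s_n=\|d_{n+1}-d_n\|,\quad b_n=n^{-1-a}.$$
The vector $d=S_nx_{n+1}-S_nx_n$ satisfies $\|d\|^2\le r_n^2-\delta\|d-d_n\|^2$ and $\|d_{n+1}-d\|\le Kb_n$. Therefore
$$r_{n+1}^2\le r_n^2-\tfrac\delta2s_n^2+K(b_nr_n+b_n^2).\tag{3.4}$$

Let $P_n=r_n^2\langle d_n,x_n-p\rangle$. The derivative of $d\mapsto\|d\|^2d$ has norm at most $3\|d\|^2$. Using $\|x_{n+1}-p\|\le2$ and $s_n\le4$, we obtain
$$P_{n+1}-P_n\ge r_n^4-12(r_n^2+s_n^2)s_n\ge\tfrac12r_n^4-120s_n^2.\tag{3.5}$$

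Since $|P_n|\le4r_n^2$, the number $E_n=r_n^2-\delta P_n/240$ lies between $r_n^2/2$ and $2r_n^2$. Set $t=2(1+a)/3<1$. By (3.4), (3.5), and Young's inequality, there is $c_1>0$ such that
$$E_{n+1}\le E_n-c_1E_n^2+Kn^{-2t}\le(1-2c_1n^{-t})E_n+Kn^{-2t}.$$
For large $n$, we have $(n+1)^{-t}\ge n^{-t}(1-c_1n^{-t})$. Induction gives $E_n\le Kn^{-t}$, which is (3.3).

*Step 2.* We prove (i), and we derive a one-sided inequality between widely separated iterates.

By (3.1) and (3.3), $\|x_n-Wx_n\|\le K\alpha_n$. Put $\kappa=\min\{a,(1-2a)/3\}$ and $e_n=d_n/\alpha_n-A(x_n-Wx_n)$. Then
$$(1-\delta)(x_n-Wx_n)=-\alpha_n(\Gamma x_n+e_n),\qquad\|e_n\|\le Kn^{-\kappa}.\tag{3.6}$$
Since $I-W$ is monotone, $\limsup_n\langle\Gamma x_n,x_n-x\rangle\le0$ for every $x\in F(W)$.

Every weak cluster point $z$ belongs to $F(W)$ by demiclosedness. Monotonicity of $\Gamma$ gives $\langle\Gamma x,z-x\rangle\le0$ for $x\in F(W)$. Letting $x$ approach $z$ along segments shows that $z$ solves (3.2).

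If $z$ is any solution, then $\liminf_n\langle\Gamma z,x_n-z\rangle\ge0$. Hence $\langle\Gamma x_n-\Gamma z,x_n-z\rangle\to0$, and (2.1) proves (i).

For $m<n$, monotonicity and (3.6) also give
$$\langle\Gamma x_m+e_m,x_n-x_m\rangle\ge(m/n)^a\langle\Gamma x_n+e_n,x_n-x_m\rangle.$$
Consequently,
$$\langle\Gamma x_m,x_n-x_m\rangle\ge-Km^{-\kappa}-K(m/n)^a,\tag{3.7}$$
$$\langle\Gamma x_n-\Gamma x_m,x_n-x_m\rangle\le Km^{-\kappa}+K\log(n/m).\tag{3.8}$$

Let $\varepsilon\le1/8$. Put $\mu=q(\varepsilon^2/4)$ if $q$ is positive. If $q=0$, put $\mu=\varepsilon^2/4$ and $\Lambda(\varepsilon)=2\pi/\varepsilon$.

Take a finite family of the fluctuations counted by $N_q(\varepsilon)$, and let $0<\nu\le\mu$. Discard those with $m_i\le(K/\nu)^{1/\kappa}$, where $K$ is sufficiently large. There are at most $(K/\nu)^{1/\kappa}$ of them. List the remaining endpoints $x_{m_i},x_{n_i}$ in order as $y_1,\dots,y_N$, so that each $(y_{2i-1},y_{2i})$ is a fluctuation.

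By (2.1) and (3.8), each remaining fluctuation has $\log(n_i/m_i)\ge\mu/K$. Between $y_i$ and $y_j$ lie at least $(j-i)/2-1$ complete fluctuations. Thus (3.7) gives an integer $Q$, with $2\le Q\le K\nu^{-2}$, such that
$$\langle\Gamma y_i,y_j-y_i\rangle\ge-\nu\quad\text{whenever }j-i\ge Q.\tag{3.9}$$

*Step 3.* We claim that, for every $\eta>0$,
$$\log N_q(\varepsilon)\le(1+\eta)\Lambda(\varepsilon)+K_\eta\log(1/\mu).\tag{3.10}$$

Fix $\theta\in(0,1/2)$ and take $\nu=\theta\mu/16$ in Step 2. We may assume $N\ge2$. Extend $\{y_j\}$ periodically, put $h_j=Dy_j$, and let $\operatorname{av}$ denote the average over one period.

For every $k\ge0$, self-adjointness gives
$$\operatorname{av}\langle(A-I)y_j,y_{j+k}-y_j\rangle=-\tfrac12\operatorname{av}\langle(A-I)(y_{j+k}-y_j),y_{j+k}-y_j\rangle\le0.$$
The proportion of $j\in\{1,\dots,N\}$ with $j+k>N$ is $\min\{k/N,1\}$. So (3.9) implies
$$\operatorname{av}\langle h_j,y_j-y_{j+k}\rangle\le\nu+K\mathbf 1_{\{k<Q\}}+K\min\{k/N,1\}.$$

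Choose $K_1$ sufficiently large, depending only on $a,c,\delta$, and set
$$\ell_0=\log Q+\theta^{-1}\log(K_1/\nu),\qquad\ell_1=\log N-\theta^{-1}\log(K_1/\nu).$$
For $\ell\in[\ell_0,\ell_1]$, the weights of Lemma 2.3 satisfy
$$\operatorname{av}\Big\langle h_j,y_j-\sum_kw_ky_{j+k}\Big\rangle\le3\nu.\tag{3.11}$$

In the complexification of $H$, write $y_j=\sum_{\zeta^N=1}\widehat y(\zeta)\zeta^j$, and expand $h_j$ in the same way. Let $m_\ell(\zeta)=1-\sum_kw_k\zeta^k$. We have $m_\ell(1)=0$. For $\zeta\ne1$, Lemma 2.2 applies to $m_\ell(\zeta)$ with $x=\ell+\log|1-\zeta|$ and $|\psi|\le\theta\pi/2$. By Parseval's identity,
$$\begin{aligned}
V(\ell)&:=\sum_kw_k\operatorname{av}\|y_{j+k}-y_j\|^2=2\sum_\zeta\operatorname{Re}m_\ell\,\|\widehat y\|^2,\\
G(\ell)&:=\sum_kw_k\operatorname{av}\|h_{j+k}-h_j\|^2=2\sum_\zeta\operatorname{Re}m_\ell\,\|\widehat h\|^2.
\end{aligned}$$
Here $V'>0$ and $G'\ge0$. Also $V\le2$, because the $y_j$ lie in a ball of radius one.

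Average the second inequality of (2.1) and use Jensen's inequality. Then apply (3.11), (2.3), and the Cauchy–Schwarz inequality. For $\ell\in[\ell_0,\ell_1]$, this gives
$$\begin{aligned}
G+q(V)&\le4\sum_\zeta\operatorname{Re}m_\ell\,\operatorname{Re}\langle\widehat y,\widehat h\rangle\\
&\le12\nu+4\sum_\zeta|\operatorname{Im}m_\ell|\,\|\widehat y\|\,\|\widehat h\|\\
&\le\theta\mu+\frac{2\tan(\theta\pi/2)}{\theta}\sqrt{V'G'}.
\end{aligned}\tag{3.12}$$

To integrate (3.12), we need a lower bound for $V$ or $G$. For a periodic sequence $\xi$, define the seminorm $[\xi]$ by
$$[\xi]^2=\frac1N\sum_{i=1}^{N/2}\|\xi_{2i}-\xi_{2i-1}\|^2.$$
Its square is at most $2\operatorname{av}\|\xi_j\|^2$, and also at most $\operatorname{av}\|\xi_{j+1}-\xi_j\|^2$. Split $y$ into the sequences with coefficients $m_\ell\widehat y$ and $(1-m_\ell)\widehat y$, and apply these two bounds respectively. Since $|m_\ell|^2\le\operatorname{Re}m_\ell$ and $|1-\zeta||1-m_\ell|\le2e^{-\theta\ell}$, we obtain, for $\ell\ge\ell_0$,
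$$[y]\le\sqrt V+\mu/2,\qquad\text{and likewise}\qquad[h]\le\sqrt G+\mu/2.$$

If $q$ is positive, then $[y]\ge\varepsilon/\sqrt2$, so $V\ge\varepsilon^2/2-\mu\ge\varepsilon^2/4$. If $q=0$, then $[h]\ge\varepsilon/\sqrt2$, so $\sqrt G\ge\varepsilon/\sqrt2-\varepsilon^2/8$. In both cases, $G+q(V)\ge\mu$.

Suppose $\ell_1>\ell_0$, and define a profile $g$ by $G=g(V)$. Dividing (3.12) by $G+q(V)$ and integrating gives
$$(1-\theta)(\ell_1-\ell_0)\le\frac{2\tan(\theta\pi/2)}{\theta}\,\mathcal L(g;V(\ell_0),V(\ell_1)).\tag{3.13}$$
The last integral is at most $\Lambda(\varepsilon)/\pi+1$. For $q=0$, this follows directly from Lemma 2.4(i). For positive $q$, the same lemma bounds the part with $v<\varepsilon^2/2$ by $1$, and (2.5) bounds the rest.

The resulting bound on $\ell_1-\ell_0$ is trivial if $\ell_1\le\ell_0$. Choose $\theta$ small in terms of $\eta$ and restore the discarded fluctuations. This proves (3.10). By Lemma 2.4, the upper bounds in (ii)–(iv) follow.

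*Step 4.* We construct configurations that nearly attain (3.13).

A *chain* is a finite list of pairs $(y_i,u_i)$ of points of the closed unit ball of a Hilbert space such that
$$\|u_i-u_j\|^2\le\omega(\|y_i-y_j\|^2),\qquad\langle y_i-u_i,y_j-y_i\rangle\ge0\quad(i<j).\tag{3.14}$$

Let $0<v_0<v_1\le2$. Let $g$ be a profile on $[v_0,v_1]$ with $0<g(v_0)\le1$ and $g'+q'\le b\le1$ almost everywhere. A *seed* is a two-term chain $(y^-,u^-),(y^+,u^+)$ in $\mathbb R^3$ with
$$2\|y^\pm\|^2=v_0,\qquad2\|u^\pm\|^2=\omega(v_0),\qquad2\|y^\pm-u^\pm\|^2\le g(v_0).\tag{3.15}$$

Given a seed and $\eta\in(0,1/2)$, we claim that there is a chain made of $M$ consecutive two-term blocks, where
$$\log M\ge\frac{(1-2\eta)\pi}{1+b}\,\mathcal L(g;v_0,v_1)-C_\eta\log\frac2{g(v_0)}\tag{3.16}$$
and $C_\eta$ depends only on $\eta$. Within each block, the increments of $y$ and $u$ are copies of those of the seed. Points $y$ in different blocks are more than $\sqrt{v_0}$ apart.

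Choose $\theta\in(0,1)$ with $2\sin(\theta\pi/2)/\theta\ge(1-\eta)\pi$, and take $Z,\rho,\sigma$ from Lemma 2.3(ii). Put
$$E=g+q,\qquad\lambda=\frac{(1-2\eta)\pi}{1+b},\qquad\tau(v)=\lambda\mathcal L(g;v_0,v),\qquad L=\tau(v_1).$$
Consider the complex $L^2$ space on the product of $[v_0,v_1]$ and the probability space of $Z$, regarded as a real Hilbert space. In it, define
$$Y_t=2^{-1/2}\exp(ite^{-\tau(v)}Z),\qquad U_t=\big(\sqrt{1-E'(v)}-i\sqrt{g'(v)}\big)Y_t.$$

Let $\xi=\eta g(v_0)/24$, $\ell_*=\theta^{-1}\log(1/\xi)$, and $M=\lfloor e^{L-2\ell_*}\rfloor+1$. Then (3.16) holds. Adjoin $M$ orthogonal copies of $\mathbb R^3$. For $1\le j\le M$, put $t_j=je^{\ell_*}$ and
$$y_j^\pm=Y_{t_j}\oplus y^\pm,\qquad u_j^\pm=U_{t_j}\oplus u^\pm,$$
with the seed placed in the $j$th copy. The squared norms are $v_1/2$ and $\omega(v_1)/2$, so these points lie in the unit ball. Within a block, (3.14) is inherited from the seed.

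Now take blocks $i<j$, with arbitrary signs, and put $\ell=\log(t_j-t_i)\in[\ell_*,L-\ell_*]$. In the integrals below, $\rho,\rho',\sigma$ are evaluated at $\ell-\tau(v)$. We have
$$\|y_j-y_i\|^2=v_0+\int\rho\,dv,\qquad\|u_j-u_i\|^2=\omega(v_0)+\int\omega'\rho\,dv.$$
Since $\omega'$ is nonincreasing and $0<\rho<1$, the second expression is at most $\omega(v_0+\int\rho\,dv)$. This proves the first inequality in (3.14) and the separation of the blocks.

For the second inequality, (3.15) gives $4\langle y^\pm-u^\pm,y^\pm\rangle\le E(v_0)$. Also $2(1-\sqrt{1-x})\le(1+b)x$ for $0\le x\le b$. Hence
$$4\langle y_i-u_i,y_j-y_i\rangle\ge2\int\sqrt{g'}\,\sigma\,dv-(1+b)\Big[E(v_0)+\int E'\rho\,dv\Big].\tag{3.17}$$

Put $X=\int\sqrt{g'}\,\rho'\,dv$. By (2.3), the first term on the right is at least $(1-\eta)\pi X$. Since $E\le3$, integration by parts shows that the bracket equals
$$E(v_0)(1-\rho(\ell))+E(v_1)\rho(\ell-L)+\lambda X\le6\xi+\lambda X.$$
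Moreover,
$$\pi X\ge\lambda X=\int E\rho'\tau'\,dv\ge g(v_0)\big(\rho(\ell)-\rho(\ell-L)\big)\ge g(v_0)/2.$$
The right side of (3.17) is therefore at least $\eta\pi X-12\xi\ge0$. This proves the claim.

*Step 5.* We show that (3.1) can be made to follow any chain $(y_i,u_i)_{i=1}^N$.

Let $H$ be the span of the points of the chain. By Lemma 2.1, followed by projection onto the unit ball, there is a mapping $f$ from $H$ into that ball with gauge $q$ and $f(y_i)=u_i$. Take $A=I$ and $x_1=0$. Put
$$C_i=\operatorname{conv}\{y_i,\dots,y_N\},\qquad W_j=I-\sum_{i\le j}\kappa_i(I-P_{C_i}),\qquad0<\kappa_i\le2^{-i},$$
where $P_{C_i}$ is the metric projection. Each $W_j$ is nonexpansive, preserves the unit ball, and has $F(W_j)=C_j$. The data are admissible. By (3.14), $y_j$ solves (3.2) for $W_j$.

Fix a tolerance. Say that $x_n$ *visits* $y_j$ if $\|x_n-y_j\|$ is smaller than the tolerance; when $q=0$, use $\|Dx_n-Dy_j\|$ instead. By (i), the iterates for $W_1$ visit $y_1$.

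Suppose that the iterates for $W_j$ visit $y_1,\dots,y_j$ in order. Each iterate depends continuously on $W$, so these visits persist for $W_{j+1}$ if $\kappa_{j+1}$ is small enough. By (i), a later iterate for $W_{j+1}$ visits $y_{j+1}$. By induction, the iterates for $W_N$ visit the whole chain in order.

Thus $N_q(\varepsilon)$ is at least the number of consecutive increments of $\{y_i\}$ with norm greater than $\varepsilon$. For $q=0$, the same holds with $\{y_i-u_i\}$ in place of $\{y_i\}$.

*Step 6.* Finally, we choose seeds and profiles to prove the lower bounds.

Let $0<r\le s$ and $k\ge0$ be small, and put $v_0=2(s^2+r^2)$ and $d=q(4s^2)+4k^2$. Set
$$y^\pm=(\pm s,0,r),\qquad u^-=(-s,k,r^-),\qquad u^+=(s-d/s,-k,r^+),$$
where $r^\pm>0$ are determined by $2\|u^\pm\|^2=\omega(v_0)$. Since $q(v_0)\le d$, these equations give $(r^\pm)^2=r^2+O(d)$. If $d/r^2$ is sufficiently small, then $r^\pm=r+O(d/r)$, and
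$$\|u^+-u^-\|^2=4s^2-4d+4k^2+O(d^2/r^2)\le\omega(4s^2),$$
$$\langle y^--u^-,y^+-y^-\rangle=0,\qquad\|y^\pm-u^\pm\|^2=k^2+O(d^2/r^2).\tag{3.18}$$
In (a) and (b), we fix $\eta\in(0,1/2)$, let $\varepsilon\to0$, and then let $\eta\to0$.

(a) Let $q=0$. Take $s=r=\sqrt\varepsilon$ and $k=(1+\eta)\varepsilon/2$, so that $v_0=4\varepsilon$. Put $g_0=(1+2\eta)^2\varepsilon^2/2$. Let $1/g$ be affine on $[v_0,2]$, with $g(v_0)=g_0$ and $g(2)=g_0/\eta$. For small $\varepsilon$, (3.18) gives a seed, we have $g'\le g_0/\eta^2\le\eta$, and
$$\mathcal L(g;v_0,2)=\sqrt{(2-v_0)(1-\eta)/g_0}.$$
In each block, $y-u$ changes by at least $2k>\varepsilon$. Step 5 and (3.16), with $b=\eta$, give $\liminf\varepsilon\log N_0(\varepsilon)\ge2\pi$. This proves (ii).

(b) Let $q$ be regular. Take $s=(1+\eta)\varepsilon/2$, $r=\eta\varepsilon$, and $k=0$. Then $\varepsilon^2/2\le v_0\le(1+7\eta)\varepsilon^2/2$. Regularity gives $d/r^2\to0$ and $d=O(q(v_0))$, so $\|y^\pm-u^\pm\|^2=o(q(v_0))$.

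Fix $v_1\in(0,2]$ with $q'(v_1)\le\eta$. Choose a profile $g$ with $\pi\mathcal L(g;\varepsilon^2/2,2)\ge\Lambda(\varepsilon)-1$. By Lemma 2.4, the interval $[\varepsilon^2/2,v_0]$ contributes at most $C\sqrt\eta\,\Lambda(\varepsilon)$, where $C$ depends only on $q$. The interval $[v_1,2]$ contributes $O(1)$. Splitting according to whether $g\le1$ or $g>1$, we see that the set where $g'>\eta$ in $[v_0,v_1]$ contributes at most
$$\eta^{-1/2}\log(1+1/q(v_0))+\sqrt2=o(\Lambda(\varepsilon))$$
to $\mathcal L$. Define
$$\widetilde g(v)=\eta q(v_0)+\int_{v_0}^vg'\mathbf 1_{\{g'\le\eta\}}.$$
Then $\widetilde g+q\le(1+\eta)(g+q)$, and hence
$$\pi\mathcal L(\widetilde g;v_0,v_1)\ge\frac{1-C\sqrt\eta-o(1)}{1+\eta}\,\Lambda(\varepsilon).$$
Apply (3.16) to $\widetilde g$ with $b=2\eta$. Its error term is $o(\Lambda(\varepsilon))$ by Lemma 2.4(iii). In each block, $y$ changes by $2s>\varepsilon$, so Step 5 proves (iv).

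(c) Let $q$ be any positive gauge, and write $J=J(4\varepsilon)$. Increasing points $y_i\in[0,1]$ with gaps $2\varepsilon$, together with $u_i=0$, form a chain. Thus
$$\log N_q(\varepsilon)\ge\tfrac12\log(1/\varepsilon).\tag{3.19}$$
We may therefore assume $J\ge4\log(1/\varepsilon)$.

We now use seeds with $y^+=y^-$ and $u^\pm=\sqrt{\omega(v_0)/v_0}\,y^\pm$. They satisfy (3.15) whenever $g(v_0)\ge q(v_0)$. There are two cases.

If $q(4\varepsilon^2)\le(\varepsilon/J)^2$, take $[v_0,v_1]=[\varepsilon^2,2\varepsilon^2]$ and $g(v)=v/J^2$. Then $g'+q'\le2/J^2\le1$ and $\mathcal L(g;v_0,v_1)\ge J/3$.

Otherwise, take $v_0=4\varepsilon^2$ and $g=q$. Let $v_1$ be the supremum of $v_0$ and of all $v\le1$ with $q'(v)\le1/2$. We always have $q(4r^2)\ge4q(r^2)$, and $q(4r^2)\ge r^2$ when $v_1<r^2\le1$. By (2.6),
$$J=2\int_{2\varepsilon}^1\frac{dr}{\sqrt{q(4r^2)}}\le\mathcal L(q;v_0,v_1)+2\log(1/\varepsilon).$$
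Hence $v_1>v_0$ and $\mathcal L(q;v_0,v_1)\ge J/2$.

In both cases, $g(v_0)\ge(\varepsilon/J)^2$ and different blocks are more than $\varepsilon$ apart. Step 5 and (3.16), with $b=1$ and $\eta=1/4$, give
$$\log(N_q(\varepsilon)+1)\ge\pi J/12-C\log(J/\varepsilon),$$
where $C$ is absolute. Together with (3.19), this proves (iii). □

Parts (iii) and (iv), with Lemma 2.4, give the following growth rates.

**Corollary 3.2.** *Let $q$ be a positive gauge.*

(i) *$N_q(\varepsilon)$ is bounded by a power of $1/\varepsilon$ as $\varepsilon\to0$ if and only if $q'(0)>0$.*

(ii) *If $q(v)\asymp v^{1+s}$ near zero, where $s>0$, then $\log N_q(\varepsilon)\asymp\varepsilon^{-s}$.*

(iii) *If $q(v)\asymp v(\log(1/v))^{-2s}$ near zero, where $s>0$, then $\log N_q(\varepsilon)\asymp(\log(1/\varepsilon))^{1+s}$.*

For example, the condition $\|f(x)-f(y)\|\le\|x-y\|/(1+\|x-y\|)$ corresponds to the gauge $q(v)=v-v/(1+\sqrt v)^2$. For this class, $\log N_q(\varepsilon)\asymp\varepsilon^{-1/2}$.

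Step 5 uses only convergence and continuous dependence on $W$. It therefore answers Question 1(iii) for methods with these two properties.

**Corollary 3.3.** *Let $q$ be zero or a positive gauge. Suppose that a method assigns a sequence in the unit ball to each pair $(W,f)$ of self-mappings of the closed unit ball of a Euclidean space, where $W$ is nonexpansive and $f$ has gauge $q$. Assume that each term depends continuously on $W$ in the uniform norm, and that the convergence in Theorem 3.1(i) holds with $A=I$. Then the worst-case number of fluctuations of this method, over all dimensions, satisfies the lower bounds in Theorem 3.1(ii)–(iv).*

*Remark 3.4.* (i) For $q=0$, it is necessary to count fluctuations of $\{Dx_n\}$ rather than of $\{x_n\}$. Take $A=f=I$, let $W$ be a plane rotation through a small angle $t$, and let $\|x_1\|=1$. Each late step turns the iterate through an angle comparable to $t$ and reduces its norm by $O(t^2)$. Hence $\{x_n\}$ has no uniform fluctuation bound.

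(ii) The restriction $a<1/2$ is used to obtain (3.6). We do not claim the upper bounds for $a\ge1/2$, or for the variable parameters allowed in [3].

## 4. Applications

First, we return to the common solution problem of [3]. Let $C$ be a nonempty closed convex subset of a ball of radius one, and let $\varphi:C\to\mathbb R\cup\{+\infty\}$ be proper, convex, and lower semicontinuous. Let $\Theta:C\times C\to\mathbb R$ be monotone, zero on the diagonal, upper hemicontinuous in its first variable, and convex and lower semicontinuous in its second. Denote by $\mathrm{MEP}(\Theta,\varphi)$ the set of $x\in C$ with $\Theta(x,y)+\varphi(y)\ge\varphi(x)$ for all $y\in C$.

For $r>0$ and $x\in H$, there is a unique $u=T_rx\in C$ such that
$$\Theta(u,y)+\varphi(y)+\frac1r\langle y-u,u-x\rangle\ge\varphi(u),\quad\forall y\in C.$$
The mapping $T_r$ is firmly nonexpansive and $F(T_r)=\mathrm{MEP}(\Theta,\varphi)$; see [3, Lemma 2.7]. For $B:C\to H$, let $\mathrm{VI}(B,C)$ be the set of $x\in C$ with $\langle Bx,y-x\rangle\ge0$ for all $y\in C$.

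**Theorem 4.1.** *Let $T:C\to C$ be $k$-strictly pseudocontractive and let $B$ be $\alpha$-inverse-strongly monotone. Assume that*
$$\Omega=F(T)\cap\mathrm{VI}(B,C)\cap\mathrm{MEP}(\Theta,\varphi)\ne\emptyset.$$
*Let $f:C\to C$ have gauge $q$. Fix $r>0$, $\beta\in[k,1)$, and $\lambda\in(0,2\alpha)$, and take $\alpha_n,\delta$ as in Section 3. Starting from $x_1\in C$, define*
$$\begin{gathered}u_n=T_rx_n,\qquad y_n=\beta u_n+(1-\beta)Tu_n,\\x_{n+1}=\alpha_nf(x_n)+\delta x_n+(1-\delta-\alpha_n)P_C(y_n-\lambda By_n).\end{gathered}\tag{4.1}$$
*Then all conclusions of Theorem 3.1 hold for this class of problems, with $A=I$ and with $\Omega$ in place of $F(W)$.*

*Proof.* The mapping $V=\beta I+(1-\beta)T$ is nonexpansive, and $S=P_C(I-\lambda B)$ is averaged. Put $W=SVT_r$. If $Wx=x$ and $p\in\Omega$, then none of the three mappings decreases the distance to $p$ along this cycle. Hence $T_rx=x$ and $SVx=Vx$, so $x\in\Omega$. Thus $F(W)=\Omega$. After extending $f$ by $fP_C$, we obtain admissible data.

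For the lower bounds, choose $\sum_i\kappa_i\le1-\beta$ in Step 5. Let $C$ be the unit ball, and take $\Theta=0$, $\varphi=0$, $B=0$, and $T=(W_N-\beta I)/(1-\beta)$. Then $T$ is a nonexpansive self-mapping of $C$, and (4.1) coincides with (3.1). □

Next, suppose that $f=\nabla h$. Then (3.2) is the optimality condition for
$$\min_{x\in F(W)}\Psi(x),\qquad\Psi(x)=\tfrac12\langle Ax,x\rangle-h(x).\tag{4.2}$$
The exponential growth in Theorem 3.1(ii) cannot occur for such problems.

**Theorem 4.2.** *For $0$-admissible data with $f=\nabla h$ and for $0<\varepsilon\le1/8$, the sequence $\{Dx_n\}$ has at most $K\varepsilon^{-2/\kappa}$ $\varepsilon$-fluctuations. Here $\kappa=\min\{a,(1-2a)/3\}$, and $K$ depends only on $a,c,\delta$.*

*Proof.* The mapping $D$ is the $2$-Lipschitz gradient of a convex function, and $A-I\ge0$. Hence
$$\Psi(y)-\Psi(x)\ge\langle\Gamma x,y-x\rangle+\tfrac14\|Dy-Dx\|^2.$$
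Apply Step 2 with $\nu=\varepsilon^2/32$. If $i+Q+2\le N$, then the indices $i+Q,i+Q+1,i+Q+2$ contain a complete fluctuation. One of its endpoints $y_j$ satisfies $\|Dy_j-Dy_i\|\ge\varepsilon/2$. By (3.9), $\Psi(y_j)\ge\Psi(y_i)+\varepsilon^2/32$.

The oscillation of $\Psi$ on the ball is at most $K$, so $N\le KQ\varepsilon^{-2}\le K\varepsilon^{-6}$. At most $K\varepsilon^{-2/\kappa}$ fluctuations were discarded, and $2/\kappa\ge6$. □

Finally, we consider metastability. Let $\chi:\mathbb N\to\mathbb N$ satisfy $\chi(n)\ge n$. An index $n$ is *$(\varepsilon,\chi)$-stable* if $\|x_i-x_j\|<\varepsilon$ for all $i,j\in[n,\chi(n)]$. A rate of metastability is a bound on the first such index. Write $\chi^{(k)}$ for the $k$th iterate of $\chi$.

**Theorem 4.3.** *Let $q$ be a positive gauge and let $0<\varepsilon\le1/8$. The least $k$ such that every $q$-admissible sequence (3.1) has, for every $\chi$, an $(\varepsilon,\chi)$-stable index $n\le\chi^{(k)}(1)$ is $k=N_q(\varepsilon)$. In particular, if $q$ is regular, then $\log k\sim\Lambda(\varepsilon)$ as $\varepsilon\to0$.*

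*Proof.* Put $M=N_q(\varepsilon)$. If none of $1,\chi(1),\dots,\chi^{(M)}(1)$ were stable, there would be $M+1$ fluctuations.

Conversely, take an admissible sequence with $M$ fluctuations as in (1.4). For $n\le m_M$, set $\chi(n)=n_i$, where $i$ is the least index with $m_i\ge n$. For $n>m_M$, set $\chi(n)=\max\{n,n_M\}$. No index $n\le m_M$ is stable, while $\chi^{(M-1)}(1)\le m_M$. □
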